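\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\poly}{\operatorname{poly}}

\title{Large-field max-LINSAT without algebraic codes:\\ the semicircle law and a random-oracle quantum advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decoded quantum interferometry (DQI) requires an efficient decoder for the code defined by the constraint matrix, and the known oracle separations for it rest on algebraic codes. We show that over exponentially large prime fields one can do without such codes.

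First, consider max-LINSAT with any matrix of small integer coefficients, random offsets, and acceptance sets with flat Fourier spectra. One cost phase and one mixer, computed by lattice reduction, attain the semicircle law in polynomial time up to the erasure threshold of the matrix. On Gallager's $(k,D)$-regular $m\times n$ matrices, with the quadratic residues as acceptance sets, this gives $1/2+(1-o(1))\sqrt{k/D}$ whenever $k\to\infty$, $k=o(D)$ and $k\log m=o(n)$.

Second, we prove that polynomially many random sign matrices form a lossless expander on all real point sets up to a superpolynomial size.

Together, these results give an unconditional separation relative to a random oracle for a public, dense, uniformly random $\pm1$ constraint matrix. The instances have vector-valued constraints, bounded integer variables and acceptance density close to one. A quantum algorithm satisfies all $D$ constraints in time $\poly(D)$. Every classical algorithm needs $D^{\Omega(\log D/\log\log D)}$ queries even to violate a constant fraction fewer constraints than a random guess. Our results do not cover fixed fields, and we prove no classical lower bound for Gallager's ensemble.
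\end{abstract}

\section{Introduction}

How much structure an optimization problem needs before a quantum computer can help with it is a basic question about quantum algorithms. The max-LINSAT problem is a convenient place to ask it. An instance consists of $m$ linear forms and an acceptance set for each, and one seeks an assignment that sends as many forms as possible into their sets.

\emph{Decoded quantum interferometry} (DQI)~\cite{JSW}, which builds on Regev's reduction~\cite{Regev}, turns a decoder for the dual code into an algorithm for this problem. If the sets have density $\mu$ and the decoder corrects a fraction $p\le 1-\mu$ of errors, the satisfied fraction follows the \emph{semicircle law}
\begin{equation}\label{eq:sc}
\SC_\mu(p)=\Bigl(\sqrt{\mu(1-p)}+\sqrt{(1-\mu)p}\Bigr)^2 .
\end{equation}

Kramer, Schubert and Eisert~\cite{KSE} studied instances over a fixed field in which each variable occurs in at most $D$ constraints. They proved that exceeding $\mu+O(1/\sqrt D)$ is NP-hard under randomized reductions, so that only the prefactor of $1/\sqrt D$ is left to compete for. They also observed that no known efficient decoder reaches the information-theoretic limit on such instances, and they asked whether a quantum algorithm can have a larger prefactor than every classical one.

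For matrices without algebraic structure, the evidence so far has been discouraging. On Gallager's ensemble, the locally-quantum decoder of Shutty et al.\ is tied by a classical algorithm~\cite{Shutty}. Stable decoders meet a spin-glass obstruction~\cite{AGL}, and Ref.~\cite{Aug} proves limitations for local quantum decoders. For dense random matrices, the quantum algorithms of Chen, Liu and Zhandry~\cite{CLZ} were later matched classically~\cite{KOW}.

Provable advantages do exist when the acceptance sets are given by a random oracle. This was discovered by Yamakawa and Zhandry~\cite{YZ} and has been carried over to approximate optimization~\cite{KGJES} and to other tasks~\cite{RS,BHV,CV}. To our knowledge, all of these results use algebraic codes, such as folded Reed--Solomon or multiplicity codes. The algebra is used twice. It supplies the decoder for the quantum algorithm, and it supplies the list-recovery bound behind the classical lower bound. This raises the question of whether the advantage comes from the algebra or from linearity alone.

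In this work, we show that linearity alone suffices when the field is large. There are three contributions.

First, we give a polynomial-time quantum algorithm that applies to every matrix with small integer entries (Theorem~\ref{thm:alg}). It needs an exponentially large prime field, random offsets, and sets whose Fourier weight is spread out. It attains $\SC_\mu(p)$ whenever a typical row is linearly independent of a random $p$-fraction of the other rows, that is, up to the erasure threshold. On Gallager's ensemble with large arity $k$ and sufficiently many variables, this reaches the full rate $p\approx k/D$ (Corollary~\ref{cor:gallager}).

Second, we prove that random sign matrices are lossless expanders on real point sets of superpolynomial size (Theorem~\ref{thm:expansion}). These sets are far too numerous for a union bound.

Third, we combine the two into a random-oracle separation for a public, uniformly random $\pm1$ matrix (Theorem~\ref{thm:separation}). The instances have $k$ vector variables, each of degree $D$. Write the satisfied fraction as $\mu+c\sqrt{\mu(1-\mu)/D}$. The quantum algorithm has $c=\Omega(\sqrt k)$, while every classical algorithm with $T$ queries, $D\le T\le e^k/2$, has $c=O(\sqrt{\log T})$. Since $k=\Theta(\log^2D/\log\log D)$ in these instances, the ratio of the two prefactors is unbounded for polynomial $T$.

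The separation is quasi-polynomial. It is proved for dense matrices, for densities $\mu$ close to one, and for variables confined to a box in which the linear forms do not wrap around the modulus. The question of Ref.~\cite{KSE} for a fixed field remains open.

\section{Preliminaries}

\subsection{Problem definitions}

We allow a constraint to consist of $s$ linear forms, and we allow the variables to be restricted to a box. Throughout, $q$ is prime.

\begin{definition}[Block max-LINSAT]\label{def:linsat}
An instance consists of matrices $B_1,\dots,B_m\in\Z^{s\times N}$ with entries of absolute value at most $M\ge1$, sets $F_1,\dots,F_m\subset\F_q^s$ of a common density $\mu\in(0,1)$, offsets $v_1,\dots,v_m\in\F_q^s$, and a side length $L\le q$. An assignment is a point $x\in\{0,\dots,L-1\}^N$. It satisfies constraint $i$ if $B_ix+v_i\in F_i$ modulo $q$.
\end{definition}

For $s=1$ and $L=q$ this is ordinary max-LINSAT, and we then write $n$ for $N$. The matrices and offsets are given explicitly. The sets are accessed by membership queries, which a quantum algorithm may make in superposition.

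Let $\chi_a(y)=e^{2\pi\ii\,a\cdot y/q}$ and $\hat g(a)=\E_y\,g(y)\overline{\chi_a(y)}$. The function
\[
g_i=\frac{1_{F_i}-\mu}{\sqrt{\mu(1-\mu)}}
\]
has mean $0$ and variance $1$. Hence $|\hat g_i|^2$ is a probability distribution on the nonzero frequencies.

\begin{definition}[Flat sets]
Independent random sets $F_1,\dots,F_m$, which may be deterministic, are \emph{$\sigma$-flat} if
\[
\sum_{a:\ a\cdot b=c}\E\,|\hat g_i(a)|^2\le\sigma
\qquad\text{for all } i,\ b\in\F_q^s\setminus\{0\},\ c\in\F_q .
\]
\end{definition}

Summing over $c$ shows that $\sigma\ge1/q$. Uniformly random sets of a given size are $1/(q-1)$-flat, because $\E|\hat g_i(a)|^2$ is the same for all $a\neq0$. For $s=1$, the same holds for \emph{arbitrary} sets after multiplication by independent uniform nonzero scalars. The quadratic residues are $O(1/q)$-flat, by the evaluation of Gauss sums.

\begin{definition}[Independence probability]
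For $I\subseteq[m]$, let $\rk(I)$ be the rational rank of the rows of the matrices $B_j$, $j\in I$. Let $I$ contain each $j\ne i$ independently with probability $p$. We put
\[
\pi_i(p)=\Pr\bigl[\rk(I\cup\{i\})=\rk(I)+s\bigr].
\]
\end{definition}

\subsection{Earlier techniques}

Several known ideas enter the proofs. Metzner and Kapturowski~\cite{MK} decode highly interleaved codes by using the fact that linearly independent error values leave their support visible in the syndrome. We use an arithmetic version of this fact, computed with orthogonal lattices as in cryptanalysis~\cite{NS}. Interleaved algebraic codes have been used for quantum codeword sampling in Ref.~\cite{CV}. Our circuit has the shape of depth-one QAOA~\cite{FGG}, and on each constraint it acts like one step of amplitude amplification with tuned phases~\cite{BHMT}. Averaging over offsets follows Ref.~\cite{JSW}.

On the classical side, the passage from list recovery to a query bound follows Ref.~\cite{YZ}. The link between list recovery and unbalanced expanders is developed in Ref.~\cite{GUV}. The list-recovery results for random linear codes that we know, such as Ref.~\cite{RW}, do not reach lists of size superpolynomial in the description of the code. Our expansion proof combines entrywise powers of Gram matrices~\cite{Alon} with the viewpoint of tensor product expanders~\cite{HH}. Lubotzky and Zelmanov~\cite{LZ} likewise use a spectral gap to obtain an algebraic expansion property in characteristic zero.

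We use the following standard results.

\begin{proposition}[Standard tools]\label{prop:tools}\leavevmode
\begin{enumerate}
\item[(a)] \textup{\cite[Propositions 1.12 and 1.26]{LLL}} Given a full-rank lattice in $\Z^{N+1}$, one can compute in polynomial time a basis with the following property. If the lattice contains $j$ independent vectors of length at most $R$, then the first $j$ basis vectors have length at most $2^{N/2}R$.
\item[(b)] \textup{\cite[Theorem 4.4.5]{Ver}} There is a constant $C$ such that a uniformly random $B\in\{\pm1\}^{s\times N}$ has operator norm at most $C(\sqrt s+\sqrt N+t)$ with probability at least $1-2e^{-t^2}$.
\item[(c)] \textup{\cite[Theorem 1.3]{Tropp}} If $Y_1,\dots,Y_D$ are independent symmetric $d\times d$ matrices with mean zero and operator norm at most $b$, then $\Pr[\lambda_{\max}(\frac1D\sum_iY_i)\ge t]\le d\,e^{-Dt^2/(8b^2)}$.
\item[(d)] \textup{(Cheeger's inequality; see \cite{HLW})} Let a multigraph on a set $X$ of at least two vertices have maximum degree at most $D$. Let $\lambda_2$ be the second smallest eigenvalue of its combinatorial Laplacian. Then some $U\subset X$ with $0<|U|\le|X|/2$ has at most $\sqrt{2D\lambda_2}\,|U|$ edges leaving it.
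\end{enumerate}
\end{proposition}

\section{The semicircle law for arbitrary integer matrices}

The algorithm rests on three observations.
\begin{enumerate}
\item A cost phase creates, in the Fourier basis, the superposition of syndromes that DQI needs, except for one incorrect phase per error.
\item Correcting these phases only requires the number of errors. The errors themselves need not be found.
\item Over a large field, the short integer relations satisfied by a syndrome reveal the rank of the rows in error. When those rows are independent, the rank gives their number.
\end{enumerate}

\begin{theorem}[Semicircle law up to the erasure threshold]\label{thm:alg}
There is an absolute constant $C$ for which the following holds. Fix the matrices and side length of a block max-LINSAT instance. Let $0<p\le\min\{1-\mu,\,4\mu(1-\mu)\}$, let $0<\varepsilon<1$, and put $\Gamma=2NMq/(L\varepsilon)$. Suppose that the sets are $\sigma$-flat with $\sigma\le\Gamma^{-CN^2}$, and that the offsets are uniform and independent of each other and of the sets.

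Then a quantum algorithm with running time $\poly(m,N,s,\log q)$ and two queries to each set outputs an assignment such that, for every $i$,
\begin{equation}\label{eq:main}
\Pr[\text{constraint $i$ is satisfied}]\ \ge\ \mu+\bigl(\SC_\mu(p)-\mu\bigr)\,\pi_i(p)-\varepsilon .
\end{equation}
The probability is over the sets, the offsets and the measurement.
\end{theorem}

\begin{proof}
It is enough to obtain error $O(\varepsilon)$, since rescaling $\varepsilon$ only changes $C$. Put
\[
\Delta=\Bigl\lceil \frac{Nq}{L\varepsilon^2}\Bigr\rceil,\qquad
H=2^{N+1}N\Delta\,(NM)^N,\qquad H'=2N\Delta H .
\]
These numbers are at most $\Gamma^{O(N)}$. Since $q\ge1/\sigma$, a large enough $C$ ensures
\begin{equation}\label{eq:size}
q>MH'\qquad\text{and}\qquad (2H+1)^N(2H'+1)\,\sigma\le\varepsilon^2 .
\end{equation}

\noindent\textit{Reading the rank from a syndrome.}
For $S\in\F_q^N$, apply Proposition~\ref{prop:tools}(a) to the lattice
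\[
\Lambda(S)=\{(u,z)\in\Z^N\times\Z:\ z\equiv u\cdot S \pmod q\}.
\]
Let $\kappa(S)$ be $N$ minus the number of basis vectors of length at most $H$.

An \emph{error} is a tuple $e=(e_1,\dots,e_m)$ with $e_i\in\F_q^s$. Its support is $I(e)=\{i:e_i\ne0\}$ and its syndrome is $S(e)=\sum_iB_i^Te_i$. Let $V(e)\subseteq\mathbb Q^N$ be the common kernel of the matrices $B_i$ with $i\in I(e)$. Call $e$ \emph{generic} if, for every $u\in\Z^N\setminus V(e)$ with $\|u\|_2\le H$, the residue $u\cdot S(e)$ is not congruent to an integer in $[-H',H']$. We claim that
\begin{equation}\label{eq:rank}
\kappa(S(e)+d)=\rk(I(e))
\qquad\text{for generic $e$ and all $d\in\Z^N$ with }\|d\|_\infty\le\Delta .
\end{equation}

By Cramer's rule, $V(e)$ has a basis of integer vectors $u$ with entries of absolute value at most $(NM)^N$. Each gives a vector $(u,u\cdot d)\in\Lambda(S(e)+d)$ of length at most $2N\Delta(NM)^N$. Hence at least $\dim V(e)$ vectors of the reduced basis have length at most $H$.

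Conversely, let $(u,z)\in\Lambda(S(e)+d)$ have length at most $H$. Then $z-u\cdot d\equiv u\cdot S(e)$ and $|z-u\cdot d|\le H'$. Genericity forces $u\in V(e)$. Thus $u\cdot S(e)\equiv0$, and $q>H'$ gives $z=u\cdot d$. All such vectors therefore lie in one space of dimension $\dim V(e)=N-\rk(I(e))$. This proves \eqref{eq:rank}.

\medskip\noindent\textit{The circuit.}
Choose $\gamma$ with $4\mu(1-\mu)\sin^2(\gamma/2)=p$. Then
\[
\varphi_i:=e^{\ii\gamma1_{F_i}}=\alpha+\beta g_i,
\qquad \alpha=1-\mu+\mu e^{\ii\gamma},
\qquad \beta=\sqrt{\mu(1-\mu)}\,(e^{\ii\gamma}-1),
\]
with $|\alpha|^2=1-p$ and $|\beta|^2=p$. Choose $\theta\in[-\pi,\pi]$ so that $\beta e^{\ii\theta}$ and $\alpha$ have the same argument. Let $U$ be the unitary on functions on $\F_q^N$ defined by
\[
U\chi_S=e^{\ii\theta\kappa(S)/s}\chi_S .
\]
Let $w$ be the indicator of the box, normalized to be a unit vector. The algorithm prepares
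\[
\psi(x)=w(x)\prod_{i=1}^m\varphi_i(B_ix+v_i),
\]
applies $U$, and measures $x$. Each factor $\varphi_i$ costs two queries. The operator $U$ consists of a reversible computation of $\kappa$ and two Fourier transforms modulo $q$. The whole circuit can be implemented to accuracy $\varepsilon$ in the stated time~\cite{Kitaev}.

\medskip\noindent\textit{Comparison with an ideal state.}
Let $A(e)=\prod_i\hat\varphi_i(e_i)$, so that $\psi=\sum_eA(e)\chi_e(v)\,w\chi_{S(e)}$. Define
\[
\Phi(y)=\sum_eA(e)\,e^{\ii\theta\rk(I(e))/s}\chi_e(y)
=\sum_{I\subseteq[m]}\alpha^{m-|I|}\beta^{|I|}e^{\ii\theta\rk(I)/s}\prod_{j\in I}g_j(y_j),
\]
and put $\psi^*(x)=w(x)\,\Phi(B_1x+v_1,\dots,B_mx+v_m)$. The characters $\chi_e(v)$ are orthonormal over the random offsets, so
\begin{equation}\label{eq:compare}
\E_v\|U\psi-\psi^*\|^2
=\sum_e|A(e)|^2\,\bigl\|\bigl(U-e^{\ii\theta\rk(I(e))/s}\bigr)w\chi_{S(e)}\bigr\|^2 .
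\end{equation}

In each coordinate, the Fourier weight of $w$ at a frequency $t$ with $0<|t|\le q/2$ is at most $q/(4Lt^2)$. The weight outside $\|d\|_\infty\le\Delta$ is therefore at most $Nq/(2L\Delta)\le\varepsilon^2$. By \eqref{eq:rank}, the squared norm on the right of \eqref{eq:compare} is at most $4\varepsilon^2$ for generic $e$. For every $e$ it is at most $4$.

After averaging over the sets, $|A(e)|^2$ is a product distribution. Under it, $e_i=0$ with probability $1-p$, and otherwise $e_i$ has law $\E|\hat g_i|^2$. Condition on $I(e)$ and fix $u\in\Z^N\setminus V(e)$ with $\|u\|_2\le H$. Some $i\in I(e)$ has $B_iu\ne0$, and this vector is nonzero modulo $q$ by \eqref{eq:size}. Given the other $e_j$, flatness shows that $u\cdot S(e)=\sum_je_j\cdot B_ju$ takes any given value with probability at most $\sigma$. By a union bound and \eqref{eq:size}, $e$ fails to be generic with probability at most $\varepsilon^2$.

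Hence $\E\|U\psi-\psi^*\|^2\le8\varepsilon^2$. Also $\|U\psi\|=1$ and $\E_v\|\psi^*\|^2=\E_y|\Phi(y)|^2=1$. By Cauchy--Schwarz, replacing $U\psi$ by $\psi^*$ changes the probability of any event by $O(\varepsilon)$.

\medskip\noindent\textit{The value of the ideal state.}
For each fixed $x$, the vector $(B_jx+v_j)_j$ is uniform. So $\psi^*$ satisfies constraint $i$ with probability $\E_y\,1_{F_i}(y_i)|\Phi(y)|^2$. The products $\prod_{j\in I}g_j(y_j)$ with $i\notin I$ are orthonormal, and $g_i=\sqrt{(1-\mu)/\mu}$ on $F_i$. This probability therefore equals $\E_If(t_I)$. Here $I$ contains each $j\neq i$ independently with probability $p$,
\[
t_I=\frac{\rk(I\cup\{i\})-\rk(I)}{s}\in[0,1],
\]
and
\begin{align*}
f(t)&=\bigl|\sqrt\mu\,\alpha+\sqrt{1-\mu}\,\beta e^{\ii t\theta}\bigr|^2\\
&=\mu(1-p)+(1-\mu)p+2\sqrt{\mu(1-\mu)p(1-p)}\,\cos\bigl((1-t)\theta\bigr).
\end{align*}
The function $f$ is nondecreasing on $[0,1]$. It has $f(0)=\mu$, because $|\varphi_i|=1$, and $f(1)=\SC_\mu(p)$. This gives \eqref{eq:main}.
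\end{proof}

For ordinary max-LINSAT with any of the flat sets listed above, the hypothesis on $\sigma$ holds once $\log q$ is a large enough multiple of $n^2\log(2nM/\varepsilon)$. Field elements then have polynomially many bits.

We now turn to bounded degree. A matrix from Gallager's $(k,D)$-regular ensemble~\cite{Gallager} is obtained from $k$ independent uniform partitions of $[m]$ into parts of size $D$. Its $n=km/D$ columns are the $0/1$ indicators of the parts.

\begin{corollary}[Bounded-degree instances]\label{cor:gallager}
Let $s=1$ and $L=q$, and let the sets and offsets be as in Theorem~\ref{thm:alg}, independent of the matrix. Put $p_0=\min\{1/2,\,1-\mu,\,4\mu(1-\mu)\}$. The following expected satisfied fractions are achievable in quantum polynomial time.
\begin{enumerate}
\item[(a)] For every matrix with no zero row and degree at most $D$, where $1/(2D)\le p_0$,
\[
\mu+\tfrac12\bigl(\SC_\mu(1/(2D))-\mu\bigr)-\varepsilon .
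\]
\item[(b)] For Gallager's ensemble with $k\ge3$ and $k/D\le p_0$,
\[
\mu+\bigl(1-O(\sqrt\eta)\bigr)\bigl(\SC_\mu(k/D)-\mu\bigr)-\varepsilon,
\qquad \eta=\frac{\log^2k}{k}+\frac{k\log m}{n}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $p=1/(2D)$ and fix a variable of row $i$. With probability at least $1/2$, no other selected row contains that variable. Hence $\pi_i(p)\ge1/2$.

For (b), fix $n$ of the rows; note that $n\le m/2$. We count their dependencies modulo $2$. A uniform $j$-subset of $[m]$ is a $\mathrm{Bernoulli}(j/m)$ subset conditioned on an event of probability at least $1/(m+1)$. So a fixed $j$-set meets every part of one random partition evenly with probability at most
\[
(m+1)\Bigl(\frac{1+(1-2j/m)^D}{2}\Bigr)^{m/D}.
\]
The expected number of dependencies, including the empty one, is thus at most
\[
(m+1)^k\sum_{j=0}^n\binom nj\Bigl(\frac{1+e^{-2jk/n}}2\Bigr)^n .
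\]
The terms of the sum with $j\ge n\ln k/k$ total at most $(1+k^{-2})^n$. The others total at most $2^{O(n\log^2k/k)}$. By Jensen's inequality, the expected rank of the $n$ rows modulo $2$ is at least $(1-O(\eta))n$. Their rational rank is no smaller.

Let $\rho(p)$ be the expected rational rank of a random $p$-subset of the rows, averaged over the ensemble, and let $R=k/D=n/m$. The rows are exchangeable, and the size of a random $R$-subset differs from $n$ by at most $\sqrt n$ on average. Since $1/\sqrt n=O(\eta)$, we get $\rho(R)\ge(1-O(\eta))n$.

Next, $\rho'(p)=\sum_i\E\pi_i(p)$ is nonincreasing, and $\rho(p)\le pm$. We may assume $\eta<1$, since otherwise a random guess suffices. At $p=(1-\sqrt\eta)R$,
\[
\frac1m\sum_i\E\pi_i(p)\ \ge\ \frac{\rho(R)-\rho(p)}{m(R-p)}\ \ge\ 1-O(\sqrt\eta).
\]
Finally, $\SC_\mu(p)-\mu$ is concave in $p$ and vanishes at $0$, so it is at least $(1-\sqrt\eta)(\SC_\mu(R)-\mu)$. The claim follows from Theorem~\ref{thm:alg}.
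\end{proof}

\begin{remark}[Relation to the fixed-field bounds]
Part (a) does not depend on the arity or the dual distance. Part (b) is asymptotically the value DQI would have with a decoder correcting $n$ errors, one per parity check. Neither contradicts the hardness result or the $1/\sqrt{D\log D}$ ceiling of Ref.~\cite{KSE}, whose constants depend on $q$. Large fields also help classical algorithms, which can try many values for each variable. The corollary by itself is therefore not a proof of quantum advantage.
\end{remark}

\section{Lossless expansion of random sign matrices}

A classical lower bound requires that few assignments agree with many of the queries made. We derive this from an expansion theorem, whose proof has three parts.
\begin{enumerate}
\item A random sign matrix nearly preserves an entrywise power of the Gram matrix of a fixed point set.
\item The error is a quadratic form in one tensor, so a single operator bound controls all point sets at once.
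\item Points that collide have equal rows in the projected Gram matrix. This forces every collision graph to have a sparse cut, and hence few edges.
\end{enumerate}

\begin{theorem}[Lossless expansion]\label{thm:expansion}
Let $k$ exceed an absolute constant, let $h\ge3$ be odd, and suppose that $k^{50h}\le D\le s\le e^k$. Put $N=ks$, and let $B_1,\dots,B_D\in\{\pm1\}^{s\times N}$ be independent and uniform. With probability at least $1-2e^{-k}$, every $X\subset\R^N$ with $|X|\le s^{h/2}$ satisfies
\begin{equation}\label{eq:expansion}
\sum_{i=1}^D|B_iX|\ \ge\ \bigl(D-D^{5/6}\bigr)|X| .
\end{equation}
\end{theorem}

\begin{proof}
For a finite set $X\subset\R^N$, define $X\times X$ matrices
\[
K(x,y)=\langle x,y\rangle^h,\qquad K_i(x,y)=\bigl(\langle B_ix,B_iy\rangle/s\bigr)^h .
\]

\noindent\textit{A fixed set.}
We first show that for each fixed $X$ with $|X|\le s^{h/2}$,
\begin{equation}\label{eq:mean}
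\E\|K_1-K\|_F^2\le s^{-2/5}\|K\|_F^2 .
\end{equation}
Let $x,y$ be unit vectors. Put $a=\langle x,y\rangle$ and $\xi=\langle B_1x,B_1y\rangle/s-a$. Then $\xi$ is the average of $s$ independent centered copies of $\langle b,x\rangle\langle b,y\rangle$, where $b$ is a uniform sign vector. By the Cauchy--Schwarz and Khintchine inequalities, each centered copy has $L^{2h}$ norm at most $8h$. Symmetrization and Khintchine's inequality then give
\[
\|\xi\|_{L^{2h}}\le\frac{2\sqrt{2h}\cdot8h}{\sqrt s}\le\delta:=\frac{23h^{3/2}}{\sqrt s}.
\]

Put $\tau=s^{-1/4}$. Since $s\ge k^{50h}$, we have $h\delta\le\tau$ and $(3h\delta/\tau)^2\le\frac12s^{-2/5}$. The binomial theorem gives
\[
\|(a+\xi)^h-a^h\|_{L^2}\le(|a|+\delta)^h-|a|^h\le h\delta(|a|+\delta)^{h-1}\le\frac{3h\delta}{\tau}\max\{|a|,\tau\}^h .
\]
We square this, rescale to vectors of arbitrary length, and sum over pairs:
\[
\E\|K_1-K\|_F^2\le\tfrac12s^{-2/5}\Bigl(\|K\|_F^2+s^{-h/2}\Bigl(\sum_{x\in X}\|x\|^{2h}\Bigr)^2\Bigr).
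\]
The sum $\sum_x\|x\|^{2h}$ is the trace of $K$, so its square is at most $|X|\,\|K\|_F^2$. This proves \eqref{eq:mean}.

\medskip\noindent\textit{All sets at once.}
Let $G_i=B_i^TB_i/s$, let $A_i=G_i^{\otimes h}-\mathrm{Id}$, and let $z=\sum_{x\in X}x^{\otimes2h}$. Expanding both sides shows that
\begin{equation}\label{eq:tensor}
\|z\|^2=\|K\|_F^2,\qquad \langle z,(A_i\otimes A_i)z\rangle=\|K_i-K\|_F^2 .
\end{equation}
Set $Z_i=A_i\otimes A_i$ if $\|G_i\|\le k^2$, and $Z_i=0$ otherwise. By Proposition~\ref{prop:tools}(b) with $t=\sqrt s$, the second case occurs for some $i$ with probability at most $2De^{-s}\le e^{-k}$.

The matrices $Z_i$ have dimension $N^{2h}\le e^{4k^2}$ and operator norm at most $k^{4h}$. By Proposition~\ref{prop:tools}(c),
\[
\frac1D\sum_iZ_i\preceq\E Z_1+D^{-2/5}\,\mathrm{Id},
\]
except with probability at most $\exp\bigl(4k^2-D^{1/5}/(32k^{8h})\bigr)\le e^{-k}$.

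Assume from now on that neither exception occurs. These events do not involve $X$. The second quantity in \eqref{eq:tensor} is nonnegative, so truncation can only lower its mean. Hence \eqref{eq:mean} gives $\langle z,(\E Z_1)z\rangle\le s^{-2/5}\|z\|^2$. As $s\ge D$, we conclude that
\begin{equation}\label{eq:uniform}
\sum_{i=1}^D\|K_i-K\|_F^2\le2D^{3/5}\|K\|_F^2
\qquad\text{for every $X$ with }|X|\le s^{h/2}.
\end{equation}

\noindent\textit{Sparse cuts.}
A \emph{collision graph} on $X$ is a multigraph formed from matchings $E_1,\dots,E_D$ such that $B_ix=B_iy$ for each $\{x,y\}\in E_i$. Suppose $2\le|X|\le s^{h/2}$. We claim that some $U\subset X$ with $0<|U|\le|X|/2$ has at most $9D^{4/5}|U|$ edges leaving it.

Translation preserves collisions, so we may assume $\sum_{x\in X}x=0$. For $\{x,y\}\in E_i$, rows $x$ and $y$ of $K_i$ are equal. Since $E_i$ is a matching, \eqref{eq:uniform} gives
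\begin{equation}\label{eq:energy}
\sum_i\sum_{\{x,y\}\in E_i}\|K(x,\cdot)-K(y,\cdot)\|^2\le2\sum_i\|K-K_i\|_F^2\le4D^{3/5}\|K\|_F^2 .
\end{equation}
Let $Q$ be the projection of $\R^X$ onto the vectors of sum zero. The left side of \eqref{eq:energy} is at least $\lambda_2\|QK\|_F^2$.

To bound $\|QK\|_F$ from below, let $c$ be the mean entry of $K$ and let $J$ be the all-ones matrix. For odd $h$ and all real $t$,
\[
|t-1|\le2|t^h-1| .
\]
If $c\ne0$, apply this with $t=\langle x,y\rangle/c^{1/h}$. The mean of $t$ over all pairs is $0$, so the mean of $|t-1|$ is at least $1$. Hence the mean of $|K(x,y)-c|$ is at least $|c|/2$. It follows that $\|cJ\|_F^2\le4\|K-cJ\|_F^2$, which also holds when $c=0$. Since $K$ is symmetric,
\[
\|K-cJ\|_F^2=\|QK\|_F^2+\|(\mathrm{Id}-Q)KQ\|_F^2\le2\|QK\|_F^2 .
\]
Therefore $\|K\|_F^2=\|cJ\|_F^2+\|K-cJ\|_F^2\le10\|QK\|_F^2$.

As $K\neq0$, \eqref{eq:energy} now gives $\lambda_2\le40D^{3/5}$. The claim follows from Proposition~\ref{prop:tools}(d).

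\medskip\noindent\textit{Counting collisions.}
Induced subgraphs of collision graphs are collision graphs, so we can cut recursively until only single vertices remain. Charge the edges of each cut evenly to its smaller side. Each vertex is charged at most $\log_2|X|\le k^2$ times. Thus every collision graph on $X$ has at most $9k^2D^{4/5}|X|$ edges.

On the other hand, pairing points inside the fibers of $B_i$ gives a matching with at least $(|X|-|B_iX|)/2$ edges. Hence
\[
\sum_i\bigl(|X|-|B_iX|\bigr)\le18k^2D^{4/5}|X|\le D^{5/6}|X| . \qedhere
\]
\end{proof}

\section{Quantum and classical algorithms for random sign instances}

We now apply both theorems to one distribution of instances.

\begin{definition}[Random sign instances]\label{def:sign}
Let $k$ be large and let $h$ be the least odd positive integer with $25h^2\ln k\ge k$. Put
\[
m=D=s=k^{50h},\qquad N=ks .
\]
Let $q$ be a prime between $2^{N^3}$ and $2^{N^3+1}$, and put $L=\lfloor q/(2N)\rfloor$. Fix $\nu$ such that $\nu q^s$ is an integer and
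\[
\frac{k}{3D}\le\nu\le D^{-2/3}.
\]
The matrices $B_i\in\{\pm1\}^{s\times N}$ are uniform, the sets $F_i$ are uniform among those of density $\mu=1-\nu$, and all these choices are independent. The offsets are zero.
\end{definition}

Grouping the coordinates into $k$ vector variables of length $s$ makes the instance $(k,D)$-regular. Its explicit part has size $\poly(D)$, and an assignment can be checked with $D$ queries. Since $\ln D=\Theta(\sqrt{k\ln k})$, we have
\[
e^{k}=D^{\Theta(\log D/\log\log D)} .
\]

\begin{theorem}[Random-oracle advantage for a random matrix]\label{thm:separation}
The following hold for random sign instances as $k\to\infty$.
\begin{enumerate}
\item[(Q)] A quantum algorithm with $2D$ queries and running time $\poly(D)$ satisfies an expected fraction
\[
\mu+\Omega\bigl(\sqrt{\nu k/D}\bigr)
\]
of the constraints. If $\nu\le k/(2D)$, it satisfies all constraints with probability $1-e^{-\Omega(k)}$.
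\item[(C)] With probability at least $1-2e^{-k}$, the matrices have the following property. Consider any randomized classical algorithm that knows them, has unlimited running time, and makes at most $T$ queries, where $D\le T\le e^k/2$. Over the random sets, its expected satisfied fraction is at most
\[
\mu+O\bigl(\sqrt{\nu\ln T/D}\bigr),
\]
and it satisfies all constraints with probability at most $2T\,e^{-(1-o(1))\nu D}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{The quantum algorithm.}
Apply Theorem~\ref{thm:alg} with $p=\min\{\nu,k/(2D)\}$ and $\varepsilon=e^{-k}/D$. Here $\log\Gamma=O(k)$ and $\sigma\le1/(q-1)$, so the flatness hypothesis holds. The circuit depends on $F_i$ and $v_i$ only through $F_i-v_i$, which is again a uniform set. The conclusion therefore also holds with zero offsets.

A random $p$-subset of the constraints has more than $k-2$ elements with probability $e^{-\Omega(k)}$. Suppose it has at most $k-2$, and add the rows of $B_i$ one at a time. The span of the earlier rows always has codimension at least $s$. Such a subspace contains at most a $2^{-s}$ fraction of the sign vectors, because its points are determined by at most $N-s$ of their coordinates. Hence
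\[
\E\,\pi_i(p)\ge1-e^{-\Omega(k)}-s2^{-s}=1-e^{-\Omega(k)} .
\]

Since $k/(3D)\le p\le\nu=o(1)$, we have
\[
\SC_\mu(p)-\mu\ge2\sqrt{\mu\nu p(1-p)}-p\ge(1-o(1))\sqrt{\nu p}.
\]
This proves the first claim of (Q). If $\nu\le k/(2D)$, then $p=1-\mu$ and $\SC_\mu(p)=1$. By \eqref{eq:main}, the expected number of violated constraints is at most $\nu De^{-\Omega(k)}+D\varepsilon=e^{-\Omega(k)}$.

\medskip\noindent\textit{Few assignments are heavily queried.}
Fix matrices for which the conclusion of Theorem~\ref{thm:expansion} holds. By the choice of $h$, it covers all sets of size at most $e^k$.

We may assume that the classical algorithm is deterministic, never repeats a query, and ends by making any missing queries among the pairs $(i,B_ix)$ of its output $x$. It then makes at most $2T\le e^k$ queries. For $x$ in the box, every entry of $B_ix$ has absolute value less than $q/2$. Two such vectors are therefore equal modulo $q$ only if they are equal over the integers.

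Put $a=\lfloor D^{5/6}\rfloor+2$. Call an assignment $x$ \emph{heavy} once at least $a$ of its $D$ pairs $(i,B_ix)$ have been queried. Suppose there were a set $X$ of $2T$ heavy assignments. Counting queried and unqueried pairs separately would give
\[
\sum_i|B_iX|\le2T+(D-a)|X|=(D-a+1)|X|<(D-D^{5/6})|X| ,
\]
contrary to \eqref{eq:expansion}. So fewer than $2T$ assignments ever become heavy. The output is one of them.

\medskip\noindent\textit{The remaining answers are fresh.}
List the heavy assignments in the order in which they become heavy, breaking ties lexicographically. At the moment when the $j$-th becomes heavy, its identity is determined by the transcript and exactly $a$ of its pairs have been queried. Let $n_j\le D-a$ be the number of its pairs queried afterwards, and let $b_j$ be the number of those that are rejected. If there is no $j$-th heavy assignment, put $n_j=b_j=0$.

Given any history, a new query is rejected with probability at least $\nu'=\nu-2T/q^s$. Note that $\nu-\nu'\le D^{-2}$. For each $j$,
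\[
\Pr[n_j=D-a\text{ and }b_j=0]\le(1-\nu')^{D-a}\le e^{-(1-o(1))\nu D}.
\]
A union bound over $j\le2T$ proves the second claim of (C).

For the first claim, let $Y_j=\nu'n_j-b_j$ and let $t>0$. Each query counted by $n_j$ multiplies $e^{tY_j}$ by a factor whose conditional mean is at most
\[
e^{t\nu'}\bigl(1-\nu'+\nu'e^{-t}\bigr)\le e^{\nu t^2/2}.
\]
So $\exp(tY_j-\nu n_jt^2/2)$ evolves as a supermartingale, and $\E e^{tY_j}\le e^{\nu Dt^2/2}$. Summing over $j$, applying Jensen's inequality and optimizing $t$ gives
\[
\E\max_{j\le 2T}Y_j\le\sqrt{2\nu D\ln(2T)} .
\]
The output has $n_j=D-a$, so it violates at least $\nu'(D-a)-\max_jY_j$ constraints. Its expected satisfied fraction is therefore at most
\[
\mu+D^{-2}+\frac{\nu a}{D}+\sqrt{\frac{2\nu\ln(2T)}{D}} .
\]
Because $1/D\le\nu\le D^{-2/3}$, the two middle terms are $O(\sqrt{\nu/D})$.
\end{proof}

\begin{remark}[Size of the gap]
Take the largest admissible $\nu\le k/(2D)$. A random guess violates $(1-o(1))k/2$ constraints on average, and the quantum algorithm typically violates none. By (C), a classical algorithm with $e^{o(k)}$ queries still violates $(1-o(1))k/2$ constraints on average. To satisfy all of them with constant probability, it needs $e^{(1-o(1))k/2}$ queries. Repeated guessing is thus optimal among classical algorithms up to a factor $e^{o(k)}$, whereas the quantum running time is $e^{O(\sqrt{k\log k})}$.
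\end{remark}

\section{Discussion}

We have shown that both roles of algebraic codes in the known separations can be filled by a random matrix. Over a large field, lattice reduction replaces the decoder. Over the integers, a spectral argument replaces the polynomial method for list recovery. The results leave four concrete questions.

\begin{enumerate}
\item \textbf{Lower bounds for sparse matrices.} Corollary~\ref{cor:gallager} gives a prefactor of order $\sqrt k$ on Gallager's ensemble, but our classical lower bound needs every constraint to involve every variable. Does a similar bound hold on a random sparse support with public random blocks as coefficients?

\item \textbf{An exponential separation.} Controlling $h$-th tensor powers costs $k^{O(h)}$ matrices, which is why Theorem~\ref{thm:expansion} stops at quasi-polynomial set sizes. Do polynomially many random linear maps expand exponentially large sets? Do they do so modulo $q$, where the box could be dropped?

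\item \textbf{Balanced acceptance sets.} Our lower bound concedes the first $D^{5/6}$ or so queried constraints to the classical algorithm. This is harmless when $\nu\le D^{-2/3}$, but at density $1/2$ it exceeds the quantum gain. Reducing the loss in \eqref{eq:expansion} to $o(\sqrt{kD})$ would extend the separation to that case.

\item \textbf{Smaller fields.} Theorem~\ref{thm:alg} uses field elements with roughly $N^2\log N$ bits. How far can this be lowered? For fields of fixed size, and in particular for max-XORSAT, the question of a larger quantum prefactor~\cite{KSE} is not settled by this work.
\end{enumerate}

\end{document}
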